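# Variational Inference Is Optimal for Bias-Free Gaussian–Binary Restricted Boltzmann Machines Unless RP = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricted Boltzmann Machines (RBMs) are known to be hard to evaluate and to simulate, even coarsely. We determine how coarse an efficient approximation has to be for RBMs with $n$ binary nodes, a layer of Gaussian nodes, and no biases.

We first give an explicit convex function $S$ with the following property. If the normalized log-partition function is $cn$, then the classical Gaussian variational bound is at least $S(c)n$, and achieving any larger constant is NP-hard. This holds for every $c>0$, with no bound on the weights. In particular, the best approximation ratio is exactly 3 unless P = NP.

We then consider weight matrices of squared spectral norm at most $\lambda$. For an explicit $\Gamma(\lambda)$, the same method evaluates probabilities to within $e^{(\Gamma(\lambda)/2+o(1))n}$ and samples to within relative entropy $(\Gamma(\lambda)+o(1))n$. Neither constant can be lowered unless RP = NP. This holds for all such matrices when $\lambda\ge100$, and for those of rank $o(n)$ when $\lambda>1$. It also gives the exact inapproximability exponent of zero-field Ising models of spectral width $\lambda\ge100$.

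Up to lower-order terms, both results carry over to bias-free binary RBMs with weights $o(1/n)$ and any number of hidden nodes.

## 1. Introduction

A *Gaussian–binary RBM* without biases is specified by a real $m\times n$ matrix $A$. A standard Gaussian hidden vector $h\in\mathbb R^m$ is coupled to a string $x\in\{-1,1\}^n$, and $x$ receives probability

$$P_A(x)=\frac{\mathbb E_{h\sim N(0,I)}\,e^{h^TAx}}{Z_A}=\frac{e^{\|Ax\|^2/2}}{Z_A}.\tag{1}$$

Here $Z_A$ is the partition function. We write

$$F(A)=\ln(2^{-n}Z_A),$$

which is nonnegative and vanishes when $A=0$. Every zero-field Ising model has the form (1). So, up to a small error, does every bias-free RBM with binary hidden nodes and sufficiently small weights (Section 6). No machine in this paper has biases.

Long and Servedio (2010) studied two tasks for binary RBMs.

1. **Evaluation.** Given $A$ and $x$, estimate the probability of $x$ to within a multiplicative factor. The numerator of (1) is easy to compute, so this is the same as estimating $F(A)$ additively.
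2. **Simulation.** Given $A$, produce an efficient sampler for a distribution $Q$ close to the model.

They proved that, for large weights, evaluation is hard even to within $e^{Kn}$, and that simulation is hard to within constant total variation distance. This leaves open what the best efficient approximation is. In particular, it leaves open whether any algorithm can have a better guarantee than the variational methods used in practice. To ask this about simulation we need a measure that does not saturate, so we use the relative entropy $\mathrm{KL}(Q\|P_A)$.

Our answer uses two one-dimensional maximizations. With $G$ a standard Gaussian and $\lambda\ge1$, let

$$u(\lambda)=\max_{y\ge0}\Big(\ln\cosh y-\frac{y^2}{2\lambda}\Big),\qquad \ell(\lambda)=\max_{s\ge0}\Big(\mathbb E\ln\cosh(sG)-\frac{s^2}{2\lambda}\Big).\tag{2}$$

Define the curve $S$ and the gap $\Gamma$ by

$$S(u(\lambda))=\ell(\lambda),\qquad \Gamma(\lambda)=u(\lambda)-\ell(\lambda).$$

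Our first main result holds for arbitrary weights. Fix $0<c'<c$ and consider distinguishing $F(A)\ge cn$ from $F(A)\le c'n$. **This problem is in P if $c'<S(c)$ and is NP-hard if $c'>S(c)$** (Theorems 2 and 8). The algorithm fits a single centered Gaussian to the hidden layer. The ratio $c/S(c)$ tends to $\pi/2$ as $c\to\infty$ and to 3 as $c\to0$. Thus the worst ratio comes from machines just past a phase transition, and not from machines with very large weights.

Our second main result finds the constant in the factor $e^{Kn}$. Suppose that $\|A\|^2\le\lambda$, where $\|A\|$ is the spectral norm. Suppose also that either $\lambda\ge100$, or $\lambda>1$ and $A$ has rank $o(n)$. Then **evaluation to within $e^{Kn}$ is in P if $K>\Gamma(\lambda)/2$ and is NP-hard if $K<\Gamma(\lambda)/2$.** Unless RP = NP, the corresponding threshold for simulation is relative entropy $\Gamma(\lambda)n$ (Theorems 4, 8 and 9). For $1<\lambda<100$ and unrestricted rank, we determine the evaluation constant only to within a factor 2.76, using a randomized algorithm (Proposition 7).

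For the $n\times n$ binary RBMs of Long and Servedio we prove lower bounds only. They include NP-hardness of approximating the normalized log-partition function to within any ratio below 3, with weights at most $n^{-1+\delta}$ (Corollary 15).

### 1.1. Related work.

Long and Servedio (2010) reduce from the problem of approximating $\max_{h,x}h^TAx$ over sign vectors. That maximum can be approximated to within a ratio 1.79 (Alon & Naor, 2004), so its hardness cannot account for the ratio 3.

Ising models whose eigenvalues lie in an interval of length $\lambda<1$ can be sampled efficiently (Eldan et al., 2022; see also Bauerschmidt & Bodineau, 2019). The closest work to ours is that of Galanis, Kalavasis and Kandiros (2024). Following Sly and Sun (2012), they showed that for each $\lambda>1$ it is NP-hard to approximate the partition function to within $e^{Kn}$ for some $K>0$. Galanis, Štefankovič and Vigoda (2026) studied the window around $\lambda=1$. These papers locate the onset of hardness. We know of no earlier determination of the optimal exponent beyond it.

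On the algorithmic side, Li and Risteski (2016) approximated $\ln Z$ multiplicatively by accounting for entropy in semidefinite rounding. Jain, Koehler and Risteski (2019) obtained additive error $o(n)$ in subexponential time for mean-field models. Koehler, Lee and Risteski (2022) gave accurate algorithms whose running time is exponential in the number of large eigenvalues.

The two ends of our curve have counterparts in optimization. The ratio $\pi/2$ for positive semidefinite quadratic programming is achievable (Nesterov, 1998) and optimal (Briët et al., 2017). The number $3=\mathbb EG^4$ also governs the $\ell_4$ Grothendieck problem (Kindler et al., 2010; Guruswami et al., 2016). The idea of determining a whole approximation curve follows O'Donnell and Wu (2008).

Neither our algorithm nor the gadget in our reduction is new. The Gaussian variational bound, its stationarity equations and its concavity are treated by Opper and Archambeau (2009) and by Challis and Barber (2013). The quadratic upper bound on $\ln\cosh$ is that of Jaakkola and Jordan (2000). The subspace in Lemma 11 and its decoding argument come from Guruswami et al. (2016) and Briët et al. (2017). Our contribution is the analysis showing that the two sides meet exactly at finite temperature.

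### 1.2. Our approach.

The optimal Gaussian assigns to each binary node an effective inverse temperature $\lambda_i$. The variational bound then equals $\sum_i\ell(\lambda_i)$ plus a determinant term. The true value is at most $\sum_iu(\lambda_i)$ plus the *same* term. Convexity of $S$ gives the first result.

The second result needs more, because fluctuations of the hidden layer can push the $\lambda_i$ above $\|A\|^2$. Each fluctuating direction adds up to a constant to the error bound, and there may be $n$ such directions. However, the upper bound is attained only if the input to every binary node lies near one of two particular values. Using the Brascamp–Lieb inequality, we show that each fluctuating direction makes this event less likely, by enough to cancel the loss.

For hardness, we use a subspace that either contains a sign vector or contains only vectors whose entries look like mixtures of centered Gaussians. These two cases produce the two maximizations in (2).

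## 2. Background and Preliminaries

We write $a_1,\dots,a_n$ for the columns of $A$, and set

$$f(y)=\ln\cosh y,\qquad \phi(s)=\mathbb Ef(sG),\qquad w_\lambda(y)=f(y)-\frac{y^2}{2\lambda}.$$

Note that $|y|-\ln2\le f(y)\le|y|$.

Under the joint law of $(h,x)$, the marginal $P_A^{\rm hid}$ of $h$ has density $\exp(\sum_if(a_i^Th)-F(A))$ with respect to $N(0,I)$. Given $h$, the $x_i$ are independent with means $\tanh(a_i^Th)$. Given $x$, the law of $h$ is $N(Ax,I)$. For any nondegenerate Gaussian $\nu$ on $\mathbb R^m$,

$$F(A)-\mathrm{KL}(\nu\|P_A^{\rm hid})=\mathbb E_\nu\sum_if(a_i^Th)-\mathrm{KL}(\nu\|N(0,I)).\tag{3}$$

Gaussian integration by parts gives $\phi'(s)=s\,\mathbb E\,\mathrm{sech}^2(sG)$. Both $\tanh(y)/y$ and $\mathbb E\,\mathrm{sech}^2(sG)$ decrease strictly from 1 to 0. The maximizers $\sigma(\lambda)$ and $s(\lambda)$ in (2) are therefore the unique solutions of

$$\frac{\tanh\sigma}{\sigma}=\frac1\lambda=\mathbb E\,\mathrm{sech}^2(sG).\tag{4}$$

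It follows that $u'=\sigma^2/(2\lambda^2)$ and $\ell'=s^2/(2\lambda^2)$. Both functions increase from 0 to infinity, so $S$ is defined on $[0,\infty)$, and

$$S'(u(\lambda))=\frac{s(\lambda)^2}{\sigma(\lambda)^2}.\tag{5}$$

The following lemma is proved in Appendix A.

**Lemma 1** *The function $S$ is convex, with $S'(0)=1/3$ and $S'(c)\to2/\pi$ as $c\to\infty$. Moreover, $\Gamma(\lambda)\sim(\lambda-1)^2/2$ as $\lambda\to1$, and $\Gamma(\lambda)\sim(\frac12-\frac1\pi)\lambda$ as $\lambda\to\infty$.*

Inputs have rational entries. When a reduction produces irrational weights, we round them to polynomially many bits, first shrinking the matrix very slightly to preserve any bound on its norm. This changes every log-probability by $o(1)$. Instances in reductions are assumed to be sufficiently large.

## 3. The Variational Bound Attains the Curve

For a positive definite $m\times m$ matrix $C$, the right side of (3) with $\nu=N(0,C)$ is

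$$\mathcal L(C)=\sum_i\phi\Big(\sqrt{a_i^TCa_i}\Big)-\frac12\big(\operatorname{tr}C-m-\ln\det C\big).$$

The *Gaussian variational bound* is $L(A)=\max_C\mathcal L(C)$. We omit the argument $A$ when it is clear.

**Theorem 2** *Every matrix $A$ satisfies*

$$F/3\ \le\ nS(F/n)\ \le\ L\ \le\ F.$$

*A deterministic polynomial-time algorithm computes $L$ to within any inverse-polynomial additive error. It also outputs a circuit that samples a distribution $Q$ with $\mathrm{KL}(Q\|P_A)\le F-L+1$.*

Since $0\le\phi(s)\le s$, the function $\mathcal L$ tends to $-\infty$ when an eigenvalue of $C$ tends to 0 or to infinity. The maximum is therefore attained. For the rest of this section and the next, $C$ denotes a maximizer, and

$$b_i=C^{1/2}a_i,\qquad s_i=\|b_i\|,\qquad \lambda_i=\frac1{\mathbb E\,\mathrm{sech}^2(s_iG)},\qquad T=\frac12\ln\det C.$$

By (4), $s_i=s(\lambda_i)$.

**Lemma 3** *We have $C^{-1}=I-\sum_ia_ia_i^T/\lambda_i$ and $T\ge0$. Furthermore,*

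$$L=T+\sum_i\ell(\lambda_i),\qquad F=T+\sum_iu(\lambda_i)-\Omega,$$

*where*

$$\Omega=-\ln\mathbb E_{g\sim N(0,I)}\exp\sum_i\big(w_{\lambda_i}(b_i^Tg)-u(\lambda_i)\big)\ \ge\ 0.$$

**Proof:** The derivative of $v\mapsto\phi(\sqrt v)$ is $\frac12\mathbb E\,\mathrm{sech}^2(\sqrt v\,G)$. Setting the gradient of $\mathcal L$ to zero gives the formula for $C^{-1}$. Hence $C\succeq I$ and $T\ge0$.

Multiplying that formula by $C$ and taking traces gives $\operatorname{tr}C-m=\sum_is_i^2/\lambda_i$. Thus

$$L=T+\sum_i\Big(\phi(s_i)-\frac{s_i^2}{2\lambda_i}\Big)=T+\sum_i\ell(\lambda_i).$$

The density of $N(0,I)$ with respect to $N(0,C)$ is $\exp(T-\sum_i(a_i^Th)^2/(2\lambda_i))$. Therefore

$$e^F=e^T\,\mathbb E_{h\sim N(0,C)}\exp\sum_iw_{\lambda_i}(a_i^Th).$$

Substituting $h=C^{1/2}g$ gives the formula for $F$. Finally, $\Omega\ge0$ because $w_\lambda\le u(\lambda)$. □

**Proof of Theorem 2:** Equation (3) gives $L\le F$. By Lemma 1, $S$ is convex and its slope lies in $[1/3,1]$. Writing $\bar u$ for the average of the $u(\lambda_i)$, Lemma 3 gives

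$$\frac Ln\ \ge\ S(\bar u)+\frac Tn\ \ge\ S\Big(\bar u+\frac Tn\Big)\ \ge\ S\Big(\frac Fn\Big)\ \ge\ \frac F{3n}.$$

The function $\phi(\sqrt v)$ is concave in $v$, so $\mathcal L$ is concave. Since $\mathcal L(C)\ge\mathcal L(I)\ge0$, the largest eigenvalue $t$ of $C$ satisfies

$$t-1-\ln t\le2\sqrt t\sum_i\|a_i\|.$$

So $I\preceq C\preceq t_0I$ for a number $t_0$ of polynomial bit length. On this set the ellipsoid method, with $\phi$ evaluated by numerical integration, finds a near-maximizer $\tilde C$ in polynomial time.

To simulate, draw $h\sim N(0,\tilde C)$ and then draw $x$ from its conditional law given $h$. By data processing and (3), the law of $x$ has relative entropy at most $F-\mathcal L(\tilde C)$ with respect to $P_A$. A circuit that uses polynomially many random bits reproduces this law closely enough to change the relative entropy by less than $1/2$. □

## 4. The Error for a Given Spectral Norm

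We now bound the additive error of the same algorithm.

**Theorem 4** *Let $\lambda>1$ and $\|A\|^2\le\lambda$.*

*(a) $F-L\le\Gamma(\lambda)n+\operatorname{rank}A$.*

*(b) If $\lambda\ge100$, then $F-L\le\Gamma(\lambda)n$.*

In case (b), the estimate $L+\Gamma(\lambda)n/2$ is within $\Gamma(\lambda)n/2$ of $F$, and the sampler of Theorem 2 has relative entropy at most $\Gamma(\lambda)n+1$. By (a), the same bounds hold up to $o(n)$ for every $\lambda>1$ when the rank is $o(n)$.

We use the geometric Brascamp–Lieb inequality (Brascamp & Lieb, 1976; Ball, 1989). It states that if unit vectors $v_j\in\mathbb R^m$ and weights $\tau_j>0$ satisfy $\sum_j\tau_jv_jv_j^T=I$, then all nonnegative integrable functions $p_j$ satisfy

$$\int_{\mathbb R^m}\prod_jp_j(v_j^T\xi)^{\tau_j}\,d\xi\ \le\ \prod_j\Big(\int_{\mathbb R}p_j\Big)^{\tau_j}.$$

**Lemma 5** *Let $b_i\in\mathbb R^m$ be finitely many nonzero vectors. Let $\alpha_i>0$, and let $H_i\ge0$ be functions with $\int H_i^{1/\tau}\le\sqrt{2\pi\tau/\alpha_i}$ for every $\tau>0$. Then*

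$$\mathbb E_{g\sim N(0,I)}\prod_iH_i(b_i^Tg)\ \le\ \det\Big(I+\sum_i\alpha_ib_ib_i^T\Big)^{-1/2}.$$

**Proof:** Put $M=I+\sum_i\alpha_ib_ib_i^T$ and $c_i=M^{-1/2}b_i$. After the substitution $g=M^{-1/2}\xi$, the expectation becomes

$$(\det M)^{-1/2}(2\pi)^{-m/2}\int e^{-\xi^TM^{-1}\xi/2}\prod_iH_i(c_i^T\xi)\,d\xi.$$

We apply the Brascamp–Lieb inequality to the decomposition $I=M^{-1}+\sum_i\alpha_ic_ic_i^T$. Each vector in an orthonormal eigenbasis of $M^{-1}$ gets its eigenvalue as its weight, and the function $e^{-t^2/2}$. The vector $c_i/\|c_i\|$ gets the weight $\tau_i=\alpha_i\|c_i\|^2$ and the function $H_i(\|c_i\|t)^{1/\tau_i}$.

Each of these functions has integral at most $\sqrt{2\pi}$, and the weights sum to $m$. The integral above is therefore at most $(2\pi)^{m/2}$. □

**Lemma 6** *For $\mu>1$, the function $H=\exp(w_\mu-u(\mu))$ satisfies the hypothesis of Lemma 5 with $\alpha=u(\mu)/(2\sigma(\mu)^2)$. If $\mu\ge100$, then $\alpha\ge0.245/\mu$.*

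**Proof:** Write $\sigma=\sigma(\mu)$ and $u=u(\mu)$. For $y\ge0$, Taylor's formula at the maximizer gives

$$u-w_\mu(y)=(y-\sigma)^2\int_0^1(1-t)\Big(\frac1\mu-\mathrm{sech}^2\big(\sigma+t(y-\sigma)\big)\Big)dt.$$

The integral is nondecreasing in $y$ and equals $u/\sigma^2$ at $y=0$. Since $w_\mu$ is even, $u-w_\mu(y)\ge u(|y|-\sigma)^2/\sigma^2$ for all real $y$. Hence

$$\int H^{1/\tau}\le2\sqrt{\pi\tau\sigma^2/u}=\sqrt{2\pi\tau/\alpha}.$$

For the last claim, $\sigma\le\mu$ by (4), and $u\ge w_\mu(\mu)\ge\mu/2-\ln2\ge0.49\mu$. □

### 4.1. Proof of Theorem 4

Define

$$\kappa=\frac1{S'(u(\lambda))}-1,\qquad e_i=\frac1\lambda-\frac1{\lambda_i},\qquad z(s)=\ell(\lambda)-\phi(s)+\frac{s^2}{2\lambda}.$$

Then $0<\kappa\le2$ by Lemma 1, and $z\ge0$ by the definition of $\ell$. Since $S$ lies above its tangent at $u(\lambda)$,

$$\Gamma(\lambda_i)-\Gamma(\lambda)\ \le\ \kappa\big(\ell(\lambda_i)-\ell(\lambda)\big)=\kappa\Big(\frac{e_is_i^2}2-z(s_i)\Big).$$

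Let $E=\sum_ie_ib_ib_i^T$. Summing over $i$ and using Lemma 3, we get

$$F-L\ \le\ \Gamma(\lambda)n+\kappa\Big(\frac{\operatorname{tr}E}2-\sum_iz(s_i)\Big)-\Omega.\tag{6}$$

The norm bound and the formula for $C^{-1}$ give

$$E=C^{1/2}\Big(\frac{AA^T}\lambda-\sum_i\frac{a_ia_i^T}{\lambda_i}\Big)C^{1/2}\ \preceq\ C^{1/2}C^{-1}C^{1/2}=I.\tag{7}$$

The rank of $E$ is at most that of $A$, so $\operatorname{tr}E\le\operatorname{rank}A$. This proves (a).

For (b), let $\lambda\ge100$. We show that $\Omega$ is at least the middle term of (6).

*Nodes with small $z$.* We claim that for any $\mu\ge1$,

$$z(s(\mu))<\tfrac12\quad\text{implies}\quad s(\mu)\ge0.787\mu\ \text{ and }\ \mu\le1.22\lambda.\tag{8}$$

Put $\theta=\sqrt{2/\pi}$. From $\theta s-\ln2\le\phi(s)\le\theta s$ we get $\ell(\lambda)\ge\theta^2\lambda/2-\ln2$, and then

$$z(s)\ge\frac{(s-\theta\lambda)^2}{2\lambda}-\ln2.$$

So $z(s)<1/2$ forces $|s-\theta\lambda|<1.55\sqrt\lambda\le0.155\lambda$, and hence $64\le s\le0.953\lambda$. For $s=s(\mu)$, equation (4) and the convexity of $\phi$ now give

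$$\frac s\mu=\phi'(s)\ge\frac{\phi(s)}s\ge\theta-\frac{\ln2}{64}\ge0.787.$$

This proves (8).

Since $z(s(\lambda))=0$ and $\sigma(\lambda)\le\lambda$, equations (5) and (8) give $S'(u(\lambda))\ge0.787^2$. In particular, $\kappa<\ln2$.

*The loss.* Let $B=\{i:z(s_i)\ge1/2\}$ and $D=\{i\notin B:\lambda_i>\lambda\}$. Put $E'=\sum_{i\in D}e_ib_ib_i^T$, and let $\eta_1\ge\dots\ge\eta_m\ge0$ be its eigenvalues.

Indices outside $B\cup D$ have $e_i\le0$. So $E$ is at most $E'$ plus a positive semidefinite matrix of rank at most $|B|$. By Weyl's inequalities, the $(k+|B|)$th largest eigenvalue of $E$ is at most $\eta_k$. By (7), every eigenvalue of $E$ is at most 1. Thus

$$\operatorname{tr}E\le|B|+\sum_k\min(1,\eta_k).$$

Since $\sum_iz(s_i)\ge|B|/2$,

$$\kappa\Big(\frac{\operatorname{tr}E}2-\sum_iz(s_i)\Big)\ \le\ \frac{\ln2}2\sum_k\min(1,\eta_k).\tag{9}$$

*The gain.* For $i\in D$, let $\alpha_i$ be given by Lemma 6 with $\mu=\lambda_i$. By (8),

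$$e_i=\frac{\lambda_i/\lambda-1}{\lambda_i}\le\frac{0.22}{\lambda_i}\le\alpha_i.$$

In the definition of $\Omega$, bound the factors with $i\notin D$ by 1 and apply Lemma 5 to the others. This gives

$$\Omega\ \ge\ \frac12\ln\det(I+E')=\frac12\sum_k\ln(1+\eta_k)\ \ge\ \frac{\ln2}2\sum_k\min(1,\eta_k).$$

Together with (6) and (9), this proves (b). □

### 4.2. Small Norm and Large Rank

In the case that Theorem 4 leaves open, a different algorithm comes within a constant factor of the same exponent.

**Proposition 7** *Fix $\lambda>1$. A randomized polynomial-time algorithm, given $A$ with $\|A\|^2\le\lambda$, estimates $F$ to within $u(\lambda)n/2+1$ with probability at least $3/4$. Moreover, $u(\lambda)\le2.76\,\Gamma(\lambda)$.*

**Proof:** Let $\hat f(y)=u(\lambda)+y^2/(2\lambda)$ for $|y|\le\sigma(\lambda)$, and let $\hat f=f$ elsewhere. Then $f\le\hat f\le f+u(\lambda)$. Also, $\hat f$ is continuously differentiable, with $\hat f''\le1/\lambda$ on each piece.

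It follows that $\exp(\sum_i\hat f(a_i^Th)-\|h\|^2/2)$ is log-concave. All but a negligible part of its integral lies in a ball of polynomial radius, on which its logarithm has a polynomial Lipschitz constant. Such integrals can be approximated to within a constant factor in randomized polynomial time (Applegate & Kannan, 1991). After division by $(2\pi)^{m/2}$, the integral lies between $e^F$ and $e^{F+u(\lambda)n}$, which gives the estimate.

The last claim follows from $\ell\le(2/\pi)u$. □

## 5. Doing Better Is Hard

In both theorems below, $\varepsilon>0$ and $0<\delta<1$ are arbitrary constants. Hardness holds even for matrices with at most $n^\delta$ rows.

**Theorem 8** *Each of the following problems is NP-hard.*

*(a) For fixed $c>0$ and $S(c)<c'<c$, distinguish $F\ge cn$ from $F\le c'n$.*

*(b) For fixed $1\le\rho<3$, output a number in $[F/\rho,F]$.*

*(c) For fixed $\lambda>1$, given $x$ and $A$ with $\|A\|^2\le\lambda$, approximate $P_A(x)$ to within a factor $e^{(\Gamma(\lambda)/2-\varepsilon)n}$.*

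**Theorem 9** *Fix $\lambda>1$. If RP ≠ NP, then no randomized polynomial-time algorithm, given any $A$ with $\|A\|^2\le\lambda$, outputs a string whose law $Q$ satisfies $\mathrm{KL}(Q\|P_A)\le(\Gamma(\lambda)-\varepsilon)n$.*

Theorem 9 also rules out algorithms that output a sampling circuit, since the circuit can be run.

### 5.1. Preliminaries

A *Label Cover* instance consists of a regular graph with vertex set $V$, and a map $\pi_{e,v}:[R]\to[R']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $p:V\to[R]$ satisfies $e=\{v,v'\}$ if $\pi_{e,v}(p(v))=\pi_{e,v'}(p(v'))$.

**Theorem 10 (Guruswami et al., 2016; see also Briët et al., 2017)** *For every $\zeta>0$ there is an integer $t$ such that, for every $\gamma>0$, there are integers $R,R'$ for which the following holds. It is NP-hard to distinguish "yes" instances, in which some labeling satisfies every edge, from "no" instances, in which every labeling satisfies less than a $\zeta$ fraction of the edges. This remains true for instances with the following properties.*

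1. *Every map $\pi_{e,v}$ is at most $t$-to-one.*
2. *For each vertex $v$ and labels $i\ne j$, a random edge $e$ at $v$ has $\pi_{e,v}(i)=\pi_{e,v}(j)$ with probability at most $\gamma$.*
3. *For fixed $\eta>0$, any $\eta$ fraction of the vertices spans at least an $\eta^2/2$ fraction of the edges.*

### 5.2. Building the Machine

**Lemma 11** *Fix $\mu>1$ and $\varepsilon>0$. For suitable $\zeta$ and $\gamma$, a polynomial-time algorithm maps each instance of Theorem 10 to a rational subspace $\mathcal V\subseteq\mathbb R^N$ such that:*

*(i) for a yes instance, $\mathcal V$ contains a vector in $\{-1,1\}^N$;*

*(ii) for a no instance, every $y\in\mathcal V$ satisfies $\frac1N\sum_iw_\mu(y_i)\le\ell(\mu)+\varepsilon$.*

**Proof:** Consider families $(q_v)_{v\in V}$ of vectors in $\mathbb R^R$ such that, for every edge $e=\{v,v'\}$ and every $j\in[R']$,

$$\sum_{i:\,\pi_{e,v}(i)=j}q_v(i)=\sum_{i:\,\pi_{e,v'}(i)=j}q_{v'}(i).\tag{10}$$

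Each family defines a vector $y$ by $y(v,\xi)=q_v^T\xi$, for $v\in V$ and $\xi\in\{-1,1\}^R$. These vectors form $\mathcal V$, so $N=2^R|V|$. If a labeling $p$ satisfies every edge, taking $q_v$ to be the $p(v)$th standard basis vector proves (i).

For (ii), put $M=2\mu$, and choose $\eta\in(0,1)$ with $\eta(M^2+u(\mu))\le\varepsilon$. Take

$$\zeta=\frac{\eta^2}4\Big(\frac{\eta^2}{4M^2}\Big)^2,\qquad\text{and then}\qquad\gamma=\frac{\eta^2}4\Big(\frac{\eta^2}{16t^2M^2}\Big)^2.$$

Fix a family satisfying (10). Call a vertex $v$ *peaked* if $\|q_v\|\le M$ and $\|q_v\|_\infty\ge\eta$. We first show that in a no instance less than an $\eta$ fraction of the vertices are peaked.

Suppose otherwise. For each peaked vertex, let

$$X_v=\{i:|q_v(i)|\ge\eta/(4t)\},\qquad Y_v=\{i:|q_v(i)|\ge\eta/2\}.$$

Then $|X_v|\le16t^2M^2/\eta^2$ and $1\le|Y_v|\le4M^2/\eta^2$. Call an edge $e$ *good* if both endpoints are peaked and $\pi_{e,v}$ is injective on $X_v$ for each endpoint $v$. By regularity and properties 2 and 3, the fraction of good edges is at least

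$$\frac{\eta^2}2-\gamma\Big(\frac{16t^2M^2}{\eta^2}\Big)^2=\frac{\eta^2}4.$$

Let $e=\{v,v'\}$ be good. Choose $i$ with $|q_v(i)|\ge\eta$, and put $j=\pi_{e,v}(i)$. On each side of (10), at most one term has magnitude at least $\eta/(4t)$, and the other terms have total magnitude at most $\eta/4$. The left side therefore has magnitude at least $3\eta/4$. So some term on the right has magnitude at least $\eta/2$. Thus some pair of labels in $Y_v\times Y_{v'}$ satisfies $e$.

Now label each peaked vertex $v$ uniformly and independently from $Y_v$, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least $\zeta$, a contradiction.

It remains to bound $\mathbb E_\xi\,w_\mu(q_v^T\xi)$ at each vertex.

- If $v$ is peaked, it is at most $u(\mu)$.
- If $\|q_v\|>M$, it is at most $\|q_v\|-\|q_v\|^2/(2\mu)\le0$.
- Otherwise, replace the signs $\xi_i$ by standard Gaussians one at a time. Since $|f'''|\le1$, Taylor's theorem shows that $\mathbb Ef(q_v^T\xi)$ changes by at most $\sum_i|q_v(i)|^3\le\eta M^2$. So the quantity is at most $\ell(\mu)+\eta M^2$.

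Averaging over $v$ proves (ii). □

**Lemma 12** *Fix $\lambda>1$, $\varepsilon>0$ and $0<\delta<1$. There is a polynomial-time reduction from an NP-hard promise problem to matrices $A$ with $AA^T=\lambda I$ and $m\le n^\delta$, together with sets $\mathcal B\subseteq\mathbb R^m$ given by an explicit inequality, such that:*

*(i) for every instance, $P_A^{\rm hid}(\mathcal B)\le\exp((\ell(\lambda)+\varepsilon)n-F)$;*

*(ii) for a no instance, $\mathcal B=\mathbb R^m$, and hence $F\le(\ell(\lambda)+\varepsilon)n$;*

*(iii) for a yes instance, the row space of $A$ contains a sign vector, and $F\ge u(\lambda)n$.*

*In addition, every entry of $A^TA$ has magnitude at most $\lambda n^{\delta-1}$.*

**Proof:** Choose $\mu>\lambda$ with $\ell(\mu)\le\ell(\lambda)+\varepsilon/4$, and apply Lemma 11 with parameters $\mu$ and $\varepsilon/4$. Repeat each coordinate $k=N^{\lceil1/\delta\rceil}$ times, and put $n=kN$. This preserves both conclusions of Lemma 11. The new subspace has dimension $m\le N\le n^\delta$. The orthogonal projection onto it has entries of magnitude at most $1/k\le n^{\delta-1}$.

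Let the rows of $A$ be an orthonormal basis of this subspace, multiplied by $\sqrt\lambda$. Define

$$\mathcal B=\Big\{h:\sum_iw_\mu(a_i^Th)\le(\ell(\lambda)+\varepsilon/2)n+1\Big\}.$$

Since $\|A^Th\|^2=\lambda\|h\|^2$,

$$e^FP_A^{\rm hid}(\mathcal B)\ \le\ e^{(\ell(\lambda)+\varepsilon/2)n+1}\ \mathbb E_{h\sim N(0,I)}\,e^{\lambda\|h\|^2/(2\mu)}.$$

The expectation equals $(1-\lambda/\mu)^{-m/2}=e^{o(n)}$, which proves (i). Part (ii) follows from (i) and Lemma 11(ii).

For (iii), let $x^*$ be a sign vector in the subspace, and let $\sigma=\sigma(\lambda)$. Choose $h_0$ with $A^Th_0=\sigma x^*$, so that $\|h_0\|^2=\sigma^2n/\lambda$. Apply (3) with $\nu=N(h_0,I)$. Since $f$ is convex,

$$F\ge nf(\sigma)-\|h_0\|^2/2=u(\lambda)n.\qquad\square$$

### 5.3. Proofs of Theorems 8 and 9

**Proof of Theorem 8:** By Lemma 12, for every $\lambda>1$ and $\varepsilon>0$ it is NP-hard to distinguish $F\ge u(\lambda)n$ from $F\le(\ell(\lambda)+\varepsilon)n$.

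For (a), use continuity to choose $\lambda$ and $\varepsilon$ with $u(\lambda)>c$ and $\ell(\lambda)+\varepsilon<c'$.

For (b), Lemma 1 gives $u(\lambda)/\ell(\lambda)\to3$ as $\lambda\to1$. So we can choose $\lambda$, and then $\varepsilon$, with $u(\lambda)>\rho(\ell(\lambda)+\varepsilon)$.

For (c), an approximation of the stated quality confines $F$ to an interval of length $(\Gamma(\lambda)-2\varepsilon)n$. Such an interval cannot meet both cases. □

**Proof of Theorem 9:** Suppose that such an algorithm exists. Apply Lemma 12 with $\varepsilon/2$ in place of $\varepsilon$. Draw $x\sim Q$, draw $h\sim N(Ax,I)$, and accept if $h\notin\mathcal B$. A no instance is never accepted. The additive 1 in the definition of $\mathcal B$ leaves room to carry out this test in finite precision.

Consider a yes instance, and put $\Delta=F-(\ell(\lambda)+\varepsilon/2)n$. By Lemma 12(iii) and the bound $F\le\lambda n/2$,

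$$(\Gamma(\lambda)-\varepsilon/2)n\le\Delta\le\lambda n/2.$$

If $x$ had law $P_A$, then $h$ would have law $P_A^{\rm hid}$, and we would reject with probability at most $e^{-\Delta}$. Let $p$ be the actual probability of rejection. By data processing,

$$p\Delta-\ln2\ \le\ \mathrm{KL}(Q\|P_A)\ \le\ \Delta-\varepsilon n/2.$$

Hence $1-p\ge\varepsilon/(2\lambda)$ for large $n$. A constant number of repetitions now solves an NP-hard problem with one-sided error, so RP = NP. □

## 6. Ising Models and Binary Hidden Nodes

The zero-field Ising model with symmetric matrix $J$ has partition function $\sum_xe^{x^TJx/2}$. Its *spectral width* is the difference between the largest and smallest eigenvalues of $J$.

**Corollary 13** *Fix $\lambda\ge100$. For zero-field Ising models of spectral width at most $\lambda$, approximating the partition function to within $e^{Kn}$ is in P if $K>\Gamma(\lambda)/2$, and is NP-hard if $K<\Gamma(\lambda)/2$. The hardness statement holds for every $\lambda>1$.*

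**Proof:** Subtracting $\lambda_{\min}(J)I$ from $J$ multiplies the partition function by a known factor. The resulting matrix is $A^TA$ for some $A$ with $\|A\|^2\le\lambda$, so Theorems 2 and 4(b) apply. Conversely, the matrices $A^TA$ from Theorem 8(c) have width at most $\lambda$. □

A *binary RBM* has $h$ uniform on $\{-1,1\}^m$ in place of the Gaussian in (1). Its normalized log-partition function is

$$F_{\rm bin}(A)=\ln\mathbb E_{h,x}\,e^{h^TAx}=\ln\mathbb E_x\exp\sum_jf((Ax)_j).$$

**Corollary 14** *Let $n^{-O(1)}\le\psi(n)=o(1/n)$. Consider binary RBMs with any number of hidden nodes and weights of magnitude at most $\psi(n)$. The guarantees of Theorems 2 and 4 hold for these machines with an additional error $o(F_{\rm bin}+n)$. Theorems 8 and 9 also hold, with the bound $n^\delta$ applying to the rank.*

**Proof:** We have $t^2/2-t^4/12\le f(t)\le t^2/2$ and $|(Ax)_j|\le n\psi$. So for every $x$,

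$$0\ \le\ \frac{\|Ax\|^2}2-\sum_jf((Ax)_j)\ \le\ \frac{(n\psi)^2}6\cdot\frac{\|Ax\|^2}2\ \le\ \frac{(n\psi)^2}6\,(F+n\ln2).$$

The binary and Gaussian machines with matrix $A$ therefore have log-partition functions and log-probabilities that differ by $o(F+n)$. This transfers the algorithms.

For hardness, repeat every row of $A$ a total of $k$ times and divide by $\sqrt k$. This leaves $A^TA$ unchanged. For a sufficiently large polynomial $k$, the weights are at most $\psi(n)$ and the difference displayed above is $o(1)$. □

**Corollary 15** *Fix $\lambda>1$, $\varepsilon>0$ and $0<\delta<1$. Consider $n\times n$ binary RBMs with spectral norm at most $\lambda$ and weights of magnitude at most $n^{-1+\delta}$. It is NP-hard to evaluate these machines to within $e^{(\Gamma(\lambda)-\varepsilon)n}$. It is also NP-hard to approximate $F_{\rm bin}$ to within any fixed ratio below 3.*

**Proof:** Take $A$ from Lemma 12, with parameters $\varepsilon/2$ and $\delta/2$, and use the weight matrix $W=A^TA$. Since $h^TWx\le(\|Ah\|^2+\|Ax\|^2)/2$, a no instance has

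$$F_{\rm bin}(W)\le2F(A)\le(2\ell(\lambda)+\varepsilon)n.$$

In a yes instance, $Wx^*=\lambda x^*$ for some sign vector $x^*$. Let $\sigma=\sigma(\lambda)$. Make all $2n$ nodes independent, with both layers having mean $(\sigma/\lambda)x^*$. By (4), each node has relative entropy $\sigma^2/\lambda-f(\sigma)$ with respect to a uniform sign. The Gibbs variational principle gives

$$F_{\rm bin}(W)\ \ge\ \frac{\sigma^2n}\lambda-2n\Big(\frac{\sigma^2}\lambda-f(\sigma)\Big)=2u(\lambda)n.$$

Both claims now follow as in the proof of Theorem 8, the second by running the construction with a norm close to 1. □

## 7. Discussion

Long and Servedio (2010) closed by asking for an explanation of why RBMs are usable despite their worst-case hardness. For bias-free machines with a Gaussian layer, we can now say precisely how much that hardness costs. A standard variational method has a guarantee at every scale of weights, and no efficient method has a better approximation curve unless P = NP.

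Three cases remain open.

- **Small norm and large rank.** For $1<\lambda<100$ and unrestricted rank, the evaluation exponent is known only to lie between $\Gamma(\lambda)/2$ and $u(\lambda)/2$. Both bounds are $\Theta((\lambda-1)^2)$ near the transition, and their ratio tends to $3/2$. Matching the lower bound there would require going beyond a single Gaussian, which already has error linear in $n$ when $A=I$.
- **Biases.** Our lower bounds apply when biases are allowed, but our upper bounds use the symmetry $h\mapsto-h$.
- **Two binary layers of equal size.** We have no algorithm that matches Corollary 15.

## References

Alon, N. and Naor, A. Approximating the cut-norm via Grothendieck's inequality. In *STOC*, 2004.

Applegate, D. and Kannan, R. Sampling and integration of near log-concave functions. In *STOC*, 1991.

Ball, K. Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, 1989.

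Bauerschmidt, R. and Bodineau, T. A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis*, 276, 2019.

Brascamp, H. J. and Lieb, E. H. Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Advances in Mathematics*, 20, 1976.

Briët, J., Regev, O., and Saket, R. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13, 2017.

Challis, E. and Barber, D. Gaussian Kullback–Leibler approximate inference. *Journal of Machine Learning Research*, 14, 2013.

Eldan, R., Koehler, F., and Zeitouni, O. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probability Theory and Related Fields*, 182, 2022.

Galanis, A., Kalavasis, A., and Kandiros, A. V. On sampling from Ising models with spectral constraints. arXiv:2407.07645, 2024.

Galanis, A., Štefankovič, D., and Vigoda, E. Critical window for approximate counting in dense Ising models. arXiv:2603.21406, 2026.

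Guruswami, V., Raghavendra, P., Saket, R., and Wu, Y. Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms*, 12, 2016.

Jaakkola, T. S. and Jordan, M. I. Bayesian parameter estimation via variational methods. *Statistics and Computing*, 10, 2000.

Jain, V., Koehler, F., and Risteski, A. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In *STOC*, 2019.

Kindler, G., Naor, A., and Schechtman, G. The UGC hardness threshold of the $L_p$ Grothendieck problem. *Mathematics of Operations Research*, 35, 2010.

Koehler, F., Lee, H., and Risteski, A. Sampling approximately low-rank Ising models: MCMC meets variational methods. In *COLT*, 2022.

Li, Y. and Risteski, A. Approximate maximum entropy principles via Goemans–Williamson with applications to provable variational methods. arXiv:1607.03360, 2016.

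Long, P. M. and Servedio, R. A. Restricted Boltzmann Machines are hard to approximately evaluate or simulate. In *ICML*, 2010.

Nesterov, Y. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9, 1998.

O'Donnell, R. and Wu, Y. An optimal SDP algorithm for Max-Cut, and equally optimal Long Code tests. In *STOC*, 2008.

Opper, M. and Archambeau, C. The variational Gaussian approximation revisited. *Neural Computation*, 21, 2009.

Sly, A. and Sun, N. The computational hardness of counting in two-spin models on $d$-regular graphs. In *FOCS*, 2012.

## A. Proof of Lemma 1

By (5), convexity of $S$ means that $s(\lambda)/\sigma(\lambda)$ is nondecreasing. Let $1<\lambda_1<\lambda_2$. Write $\sigma_j=\sigma(\lambda_j)$, and put $r=s(\lambda_1)/\sigma_1$. Define

$$k(y)=2\tanh y\,\mathrm{sech}^2y,\qquad d(t)=\Pr(r|G|\le t)-\min(t,1).$$

Since $k=-(\mathrm{sech}^2)'$, every nonnegative random variable $Y$ satisfies

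$$\mathbb E\,\mathrm{sech}^2(\sigma Y)=\sigma\int_0^\infty k(\sigma t)\Pr(Y\le t)\,dt.$$

Apply this to $Y=r|G|$ and to $Y$ uniform on $[0,1]$, and subtract. We obtain

$$\mathbb E\,\mathrm{sech}^2(r\sigma G)-\frac{\tanh\sigma}\sigma=\sigma\int_0^\infty k(\sigma t)\,d(t)\,dt.\tag{11}$$

By (4), both sides vanish at $\sigma=\sigma_1$.

The function $d$ vanishes at 0, is concave on $[0,1]$, and is negative on $[1,\infty)$. It is positive somewhere, because (11) vanishes at $\sigma_1$. So there is $t_0>0$ such that $d\ge0$ on $[0,t_0]$ and $d\le0$ on $[t_0,\infty)$.

Next,

$$\frac{yk'(y)}{k(y)}=\frac{2y}{\sinh2y}-2y\tanh y$$

is decreasing for $y>0$. The ratio $k(\sigma_2t)/k(\sigma_1t)$ is therefore decreasing in $t$. Consequently,

$$\int_0^\infty k(\sigma_2t)\,d(t)\,dt\ \ge\ \frac{k(\sigma_2t_0)}{k(\sigma_1t_0)}\int_0^\infty k(\sigma_1t)\,d(t)\,dt=0.$$

By (11), $\mathbb E\,\mathrm{sech}^2(r\sigma_2G)\ge1/\lambda_2$. Hence $s(\lambda_2)\ge r\sigma_2$, which proves convexity.

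Finally, expanding (4) as $\lambda\to1$ gives $\sigma^2\sim3(\lambda-1)$ and $s^2\sim\lambda-1$. As $\lambda\to\infty$, we have $\sigma/\lambda=\tanh\sigma\to1$ and $s/\lambda=\phi'(s)\to\sqrt{2/\pi}$. The limits of $S'$ follow from (5). The asymptotics of $\Gamma$ follow by integrating $\Gamma'=(\sigma^2-s^2)/(2\lambda^2)$. □
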